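# A Short Proof of the Characterization of Differentially Private DiP Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiP automata are one-register automata that add Laplace noise, with positive scaling factors, to an unbounded stream of real inputs. Chadha, Sistla and Viswanathan showed that such an automaton is $D\epsilon$-differentially private, for some $D$ and all $\epsilon>0$, exactly when its graph has none of four kinds of reachable obstruction. We give a short, self-contained proof of this theorem, with the same bound on $D$ and including non-input states and real-valued outputs. Both directions are read off from the partial order that a run imposes on its samples. One tail estimate handles all four obstructions, and one change of variables proves privacy in their absence.

## I. Introduction

Differential privacy [4], [5] requires a randomized algorithm to behave almost identically on inputs that differ in one person's data. The requirement is easy to get wrong when the input is a long stream of query answers. Several published variants of the Sparse Vector Technique (SVT) violate it [6], and checking it is undecidable in general [7].

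Chadha, Sistla and Viswanathan [1] found a class of streaming mechanisms, the DiP automata, for which privacy can be decided in linear time. Their main theorem equates privacy with a condition on the automaton's graph, called *well-formedness*. Their proof of necessity gives a separate probabilistic argument for each of four obstructions. Their proof of sufficiency is an induction on nested integrals with a five-part hypothesis, carried out first for finite outputs and then for real ones. Later work extended the model to several registers [2] and related it to coupling proofs [3].

**Contributions.** We reprove the theorem of [1], for the same model and notion of privacy and with the same privacy constant. No lemma of the earlier papers is assumed. The guards along a run force some sampled values to be smaller than others, and we describe this partial order explicitly (Lemma 3). The two directions then go as follows.

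- *Necessity.* Repeating the cycles of any obstruction yields arbitrarily many disjoint constraints on the samples. We choose inputs whose means barely satisfy these constraints, and adjacent inputs whose means violate every one. The four obstructions share this single probabilistic argument.
- *Sufficiency.* In a well-formed automaton, a sample drawn on a cycle is incomparable with every other sample that is drawn on a cycle or is output. So we can prescribe a shift that costs nothing on cycles and fixes the outputs, and extend it monotonically to all samples by taking a maximum.

The proof needs no induction on probabilities, no formula for comparing two Laplace variables, and no composition theorem or coupling calculus.

**Organization.** Sections II and III fix notation and the model. Section IV states the theorem, Section V discusses related work, and Section VI concludes. The complete proof is in Appendices A–C.

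## II. Preliminaries

*Sequences.* Two real sequences are *adjacent* if they have equal length and differ by at most $1$ in every position.

*Laplace distribution.* For $k>0$, the distribution $\mathsf{Lap}(k,\mu)$ has density $f_{k,\mu}(z)=\frac k2e^{-k|z-\mu|}$. We use two facts about it. If $Z\sim\mathsf{Lap}(k,\mu)$ and $r\ge0$, then
$$\mathsf{Prob}\big[\,|Z-\mu|\ge r\,\big]=e^{-kr}.\tag{1}$$
By the triangle inequality, for all real $z,s,\Delta$,
$$f_{k,\mu+\Delta}(z+s)\ \ge\ e^{-k|s-\Delta|}\,f_{k,\mu}(z).\tag{2}$$

## III. DiP automata

The model is that of [1], in lighter notation.

### A. Syntax

**Definition 1.** A *DiP automaton* $\mathcal A$ has a real register $\mathsf x$, a finite output alphabet $\Gamma$, and finitely many states, one of them initial. Each state is either an *input* or a *non-input* state. It carries rational means $\mu,\mu'$ and positive rational scaling factors $d,d'$. A *transition* has a source state, a target state, and three labels:

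- a *guard*, which is $\mathsf{true}$, $\mathsf{insample}\ge\mathsf x$ or $\mathsf{insample}<\mathsf x$;
- an *output* in $\Gamma\cup\{\mathsf{insample},\mathsf{insample}'\}$;
- a flag saying whether it is an *assignment*.

There is at most one transition for each source and guard, and the following conditions hold.

- **Determinism.** A transition with guard $\mathsf{true}$ is the only one leaving its source.
- **Output distinction.** Two transitions with the same source have different outputs, at least one of them in $\Gamma$.
- **Initialization.** An assignment with guard $\mathsf{true}$ leaves the initial state.
- **Non-input transitions.** Transitions leaving non-input states have guard $\mathsf{true}$.

In an input state the automaton reads a real number $a$. In a non-input state we put $a=0$. It then draws $\mathsf{insample}\sim\mathsf{Lap}(d\epsilon,\mu+a)$ and $\mathsf{insample}'\sim\mathsf{Lap}(d'\epsilon,\mu'+a)$ independently. If the guard of some transition holds, it takes that transition and emits its output. An assignment also stores $\mathsf{insample}$ in $\mathsf x$.

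We abbreviate the two nontrivial guards to $\ge$ and $<$, and call transitions carrying them *guarded*. An *input transition* is one that leaves an input state. Every guarded transition is an input transition.

*Remark.* The syntax of [1] also admits the scaling factor $0$, which defines no probability distribution. Positivity is implicit in their theorem: with $d=0$ at the initial state, their formulas give every nonempty execution probability $0$, whatever the graph.

### B. Paths and executions

A *path* is a finite, possibly empty, sequence of consecutive transitions. A *cycle* is a nonempty closed path, not necessarily simple. A *run* is a path from the initial state. A path is *reachable* if some run ends at its first state.

Fix a run $t_0\cdots t_{n-1}$. Its set $V$ of *samples* has an element $i$ for each step $i$, standing for the value of $\mathsf{insample}$ at that step. It has a further element $i'$, standing for $\mathsf{insample}'$, whenever $t_i$ outputs $\mathsf{insample}'$. A sample of step $i$ is

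- *published* if $t_i$ outputs it;
- an *input sample* if $t_i$ is an input transition;
- *cyclic* if $t_i$ lies on a cycle of $\mathcal A$.

For a guarded step $j$, let $p(j)$ be the last assignment step before $j$. It exists by initialization. We record the comparison made at step $j$ as an *arc*:
$$p(j)\to j\quad\text{if the guard is }\ge,\qquad\qquad j\to p(j)\quad\text{if the guard is }<.$$

An *execution* is a run together with a real input for each input step and an open interval $I_v$, possibly unbounded, for each published sample $v$. Executions that differ only in their inputs are *equivalent*.

### C. Path probabilities

In an execution $\rho$, let $d_v$ be the scaling factor of sample $v$. Let $m_v$ be its mean, including the input of its step. Define the open set
$$E=\{z\in\mathbb R^V:\ z_u<z_v\text{ for all arcs }u\to v,\ \ z_v\in I_v\text{ for all published }v\}.$$
For independent $Z_v\sim\mathsf{Lap}(d_v\epsilon,m_v)$, the probability of $\rho$ is
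$$\Pr[\epsilon,\rho]=\mathsf{Prob}[Z\in E]=\int_E\prod_{v\in V}f_{d_v\epsilon,m_v}(z_v)\,dz.\tag{3}$$
The recursive definition in [1] is this integral written one step at a time, since ties have probability zero. Equivalent executions have the same set $E$. Only their means differ.

**Definition 2.** $\mathcal A$ is *$D\epsilon$-differentially private* if $\Pr[\epsilon,\rho]\le e^{D\epsilon}\Pr[\epsilon,\rho']$ for all equivalent executions $\rho,\rho'$ with adjacent inputs.

## IV. Deciding Differential Privacy

An *L-cycle* is a cycle containing the guard $<$, and a *G-cycle* is one containing the guard $\ge$. An *AL-path* is a path whose assignments all have guard $<$, and an *AG-path* is one whose assignments all have guard $\ge$. The *dual* of a condition exchanges $<$ with $\ge$, and hence L with G.

**Definition 3** ([1]). The four obstructions are the following.

1. A *leaking cycle* is a cycle in which an assignment occurs strictly before a guarded transition.
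2. A *leaking pair* consists of an L-cycle $C$ and a G-cycle $C'$ with an AG-path $\pi$ from a state of $C$ to a state of $C'$, or the dual of this.
3. A *disclosing cycle* is a cycle with an input transition that outputs $\mathsf{insample}$ or $\mathsf{insample}'$.
4. A *privacy violating path* is a nonempty path $\pi$ of one of the following types or their duals.
   - (a) Its first transition is an assignment that outputs $\mathsf{insample}$, the rest is an AG-path, and it ends on a G-cycle.
   - (b) It is an AG-path ending on a G-cycle, and its first transition has guard $<$ and outputs $\mathsf{insample}$.
   - (c) It is an AG-path starting on an L-cycle, and its last transition has guard $\ge$ and outputs $\mathsf{insample}$.

$\mathcal A$ is *well-formed* if it has no reachable obstruction. A leaking pair counts as reachable when $C$ is.

The privacy constant is also that of [1]. For a transition $t$ whose source has scaling factors $d,d'$, let
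$$\mathsf{cost}(t)=\begin{cases}0&\text{if $t$ lies on a cycle,}\\ d&\text{otherwise, if $t$ is a non-input transition,}\\ 2d+d'&\text{otherwise, if $t$ outputs }\mathsf{insample}',\\ 2d&\text{otherwise.}\end{cases}$$
Let $\mathsf{wt}(\mathcal A)$ be the largest total cost of a run. It is finite, because a transition that lies on no cycle occurs at most once in a run.

**Theorem 1** (Chadha, Sistla and Viswanathan). *Let $\mathcal A$ be a DiP automaton. The following are equivalent.*

1. *For some $D>0$, $\mathcal A$ is $D\epsilon$-differentially private for all $\epsilon>0$.*
2. *$\mathcal A$ is well-formed.*

*When they hold, $\mathcal A$ is $\mathsf{wt}(\mathcal A)\epsilon$-differentially private for all $\epsilon>0$.*

Appendix B proves that well-formedness is necessary. Appendix C proves that it is sufficient, with the stated bound.

**Example.** SVT first stores a noisy threshold, using a non-input state with $d=\frac12$. It then loops on the guard $<$ in an input state with $d=\frac14$, and exits on the guard $\ge$. A run with $k\ge1$ loops and an exit has arcs $i\to0\to k+1$ for $1\le i\le k$, so its cyclic samples are pairwise incomparable. If input $i$ changes by $\Delta_i$, our proof shifts loop sample $i$ by $\Delta_i$, at no cost. It shifts samples $0$ and $k+1$ by $\max_{1\le i\le k}\Delta_i$, at cost at most $\frac12+2\cdot\frac14=1$.

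For completeness, we recall how the algorithm of [1] follows.

**Corollary 2.** *Condition 1 of Theorem 1 is decidable in linear time. With unit-cost arithmetic, $\mathsf{wt}(\mathcal A)$ is computable in linear time.*

*Proof.* Discard unreachable states and compute the strongly connected components. All transitions inside a component lie on a common cycle. Inspecting them therefore detects leaking and disclosing cycles, and identifies the states on L-cycles and G-cycles. Each remaining form of obstruction asks for an AG-path or an AL-path between two known sets of states, which takes one graph search. Finally, $\mathsf{wt}(\mathcal A)$ is the weight of a heaviest path in the acyclic graph of components. ∎

## V. Related Work

*DiP automata.* The model, the obstructions, the weight, Theorem 1 and Corollary 2 are due to [1]. We also take two ideas from that paper. One is that the register cannot decrease along an AG-path. The other, used there for leaking cycles, is to compare a likely execution with an unlikely one as $\epsilon\to\infty$. Lemma 5 makes this comparison serve for every obstruction.

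*Dependency graphs.* Chadha, Sistla, Viswanathan and Bhusal [2] characterize privacy for automata with several registers, where the decision problem is PSPACE-complete. They work with the dependency graph of a run, and our arcs are its one-register case. With one register the graph is a forest, which is why Lemma 3 is short.

*Privacy proof construction.* Shifting the noise is the classical way to analyze SVT [5], [6]. It has been systematized through approximate couplings [8], [10] and randomness alignment [9]. The work closest to our sufficiency proof is that of Farzan, Li, Nikolov and Nittoor [3], who decide privacy for programs of this kind through constraints on shift couplings. As we recall it, their completeness argument draws on the counterexamples of [1]. Here the shift is given by one formula, the standard extension of a monotone function on a partial order, and necessity is proved from scratch.

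Our account of the proofs in [2] and [3] is from memory, and we have not compared them with ours line by line. We claim neither the graph nor the use of shifts as new. Our contribution is the reduction of the whole theorem to the five short lemmas below.

## VI. Conclusion

Privacy of a DiP automaton is governed by the order on the samples of its runs. An obstruction produces arbitrarily many disjoint constraints that adjacent inputs can break. Without obstructions, any change to an adjacent input is absorbed by an order-preserving shift of bounded cost. The only estimates needed for the Laplace distribution are (1) for the first statement and (2) for the second.

## Appendix A. Auxiliary definitions

*Repeated cycles.* Write $C^\ell$ for $\ell$ consecutive copies of a cycle $C$. The following is immediate from Definition 3.

> (†) If $C$ contains an assignment and a guarded transition, possibly the same one, then $C^2$ is a leaking cycle.

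*The order of a run.* Fix a run $t_0\cdots t_{n-1}$. Each step $j$ is joined by an arc to at most one earlier step, namely $p(j)$, and the samples $i'$ meet no arc. So the arcs form an oriented forest.

Write $u\prec v$ if a nonempty directed chain of arcs leads from $u$ to $v$, and $u\preceq v$ if $u\prec v$ or $u=v$. Then $\preceq$ is a partial order, and $u\prec v$ implies $z_u<z_v$ for all $z\in E$. Exchanging the two guards reverses the order.

**Lemma 3.** *For steps $i<j$, we have $i\prec j$ if and only if*

- (O1) *$t_i$ is an assignment or has guard $<$,*
- (O2) *$t_{i+1}\cdots t_{j-1}$ is an AG-path, and*
- (O3) *$t_j$ has guard $\ge$.*

*The dual conditions characterize $j\prec i$.*

*Proof.* Assume (O1)–(O3), and let $b$ be the last assignment step at or before $i$. By (O1), $i=b$ or $i\to b$. By (O2) and (O3), arcs lead from $b$ to $j$ through the successive assignments between them. Hence $i\prec j$.

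Conversely, take a chain from $i$ to $j$, and let $b\le i$ be its earliest step. No step has two earlier neighbors, so the indices along the chain decrease from $i$ to $b$ and then increase from $b$ to $j$. Every arc of the increasing part has the form $p(k)\to k$. That part therefore visits every assignment strictly between $b$ and $j$, and these steps and $j$ have guard $\ge$. This gives (O2) and (O3). The first arc of the chain is either $i=p(k)\to k$ or $i\to p(i)$, which gives (O1). ∎

## Appendix B. Necessity of well-formedness

A *witness* in a run is either

- a pair $\{u,v\}$ of samples with $u\prec v$, or
- a singleton $\{u\}$, where $u$ is an input sample and $u\preceq v$ or $v\preceq u$ for some published sample $v$.

Witnesses are *disjoint* if no step has samples in two of them. Several singletons may refer to the same published sample $v$.

**Lemma 4.** *If $\mathcal A$ is not well-formed, then for every $\ell\ge1$ some run has $\ell$ disjoint witnesses.*

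*Proof.* Throughout, $\alpha$ is a run ending where the path written after it begins.

If $C$ is a reachable leaking or disclosing cycle, take $\alpha C^\ell$. In the leaking case, each copy of $C$ contains a guarded step $j$ and an earlier assignment, so it contains the witness $\{p(j),j\}$. In the disclosing case, each copy contains a published input sample, which forms a singleton witness.

Otherwise, by (†), reachable L-cycles and G-cycles contain no assignments. Attaching pieces of them to an AG-path thus gives an AG-path. By duality, it suffices to treat the forms written out in Definition 3. Let $C$ denote the L-cycle and $C'$ the G-cycle involved, each rotated to begin where it meets $\pi$. Below, $i_k$ is a step with guard $<$ in the $k$th copy of $C$, and $j_k$ is a step with guard $\ge$ in the $k$th copy of $C'$. Being guarded, they are input samples. Each relation in the third column follows from Lemma 3.

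| Obstruction | Run | Relation | Witnesses, $1\le k\le\ell$ |
|---|---|---|---|
| Leaking pair | $\alpha\,C^\ell\,\pi\,(C')^\ell$ | $i_k\prec j_k$ | $\{i_k,j_k\}$ |
| Type (a) or (b) | $\alpha\,\pi\,(C')^\ell$ | first step of $\pi$ (published) $\prec j_k$ | $\{j_k\}$ |
| Type (c) | $\alpha\,C^\ell\,\pi$ | $i_k\prec$ last step of $\pi$ (published) | $\{i_k\}$ |

In every case, different witnesses lie in different copies of the cycles, so they are disjoint. ∎

Let $d_*>0$ be the least scaling factor of $\mathcal A$.

**Lemma 5.** *A run with $\ell\ge1$ disjoint witnesses has equivalent executions $\rho,\rho'$ with adjacent inputs such that*
$$\lim_{\epsilon\to\infty}\Pr[\epsilon,\rho]=1\qquad\text{and}\qquad\Pr[\epsilon,\rho']\le\big(2e^{-d_*\epsilon/4}\big)^\ell\ \text{ for all }\epsilon>0.$$

*Proof.* Let $n$ be the length of the run. Choose the inputs of $\rho$ from left to right. An unguarded input step gets input $0$. A guarded step $j$ gets the input that makes $m_j=m_{p(j)}+\frac1{4n}$ if its guard is $\ge$, and $m_j=m_{p(j)}-\frac1{4n}$ if its guard is $<$. For each published $v$, let $I_v=(m_v-\frac14,\,m_v+\frac14)$.

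The mean increases by $\frac1{4n}$ along every arc. Hence $m$ lies in the open set $E$, and (1) gives $\Pr[\epsilon,\rho]\to1$. A chain has fewer than $n$ arcs, so also
$$|m_u-m_v|<\tfrac14\qquad\text{whenever }u\preceq v.\tag{4}$$

We obtain $\rho'$, with means $m'$, by changing one input in each witness by $\pm1$, as specified below. By disjointness, the new inputs are adjacent to the old ones, and no change affects the means in another witness. We claim that for every $z\in E$, each witness contains a sample $w$ with $|z_w-m'_w|\ge\frac14$.

- *A pair $u\prec v$.* The later of the two steps is guarded, by Lemma 3, so it reads an input. Raise that input by $1$ if the step is $u$, and lower it by $1$ if the step is $v$. By (4), $m'_u-m'_v>\frac34$. Since $z_u<z_v$, we get $(m'_u-z_u)+(z_v-m'_v)>\frac34$, so one of the two terms exceeds $\frac14$.
- *A singleton $\{u\}$, with $v$ published.* If $u\preceq v$, raise the input of $u$ by $1$. By (4),
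$$z_u\le z_v<m_v+\tfrac14<m_u+\tfrac12=m'_u-\tfrac12.$$
If $v\prec u$, lower that input by $1$. Symmetrically, $z_u>m'_u+\frac12$.

This proves the claim. Now draw the samples with means $m'$. By (1), a given witness contains a sample at distance at least $\frac14$ from its mean with probability at most $2e^{-d_*\epsilon/4}$. These $\ell$ events are independent, and $Z\in E$ implies all of them. ∎

*Proof of necessity in Theorem 1.* Suppose that $\mathcal A$ is not well-formed, and let $D>0$. Apply Lemmas 4 and 5 with $\ell>4D/d_*$. As $\epsilon\to\infty$, we have $\Pr[\epsilon,\rho]\to1$ and $e^{D\epsilon}\Pr[\epsilon,\rho']\to0$. So $\mathcal A$ is not $D\epsilon$-differentially private for large $\epsilon$. ∎

## Appendix C. Sufficiency of well-formedness

**Lemma 6.** *In a run of a well-formed automaton, a cyclic sample is incomparable with every other sample that is cyclic or published.*

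*Proof.* Suppose not. The samples $i'$ meet no arc, so there are comparable steps $i<j$ of which one is cyclic and the other is cyclic or published. By duality, assume $i\prec j$, so that (O1)–(O3) hold.

If $j$ is cyclic, then $t_j$ lies on a G-cycle, by (O3).

If $i$ is cyclic, then $t_i$ lies on an L-cycle. To see this, let $C$ be a cycle through $t_i$. If $t_i$ were an assignment, all guards on $C$ would be $\mathsf{true}$, by (†). By determinism the run would then stay on $C$ and never take the guarded transition $t_j$. So $t_i$ is not an assignment, and by (O1) it has guard $<$.

Together with (O1)–(O3), this gives a reachable obstruction in each case.

- If both are cyclic, the two cycles and $t_{i+1}\cdots t_{j-1}$ form a leaking pair.
- If $i$ is published and $j$ is cyclic, then $t_i\cdots t_{j-1}$ is a privacy violating path. It has type (a) if $t_i$ is an assignment, and type (b) otherwise.
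- If $i$ is cyclic and $j$ is published, then $t_{i+1}\cdots t_j$ is a privacy violating path of type (c). ∎

**Lemma 7.** *If $\mathcal A$ is well-formed and $\rho,\rho'$ are equivalent executions with adjacent inputs, then $\Pr[\epsilon,\rho']\ge e^{-\mathsf{wt}(\mathcal A)\epsilon}\Pr[\epsilon,\rho]$ for all $\epsilon>0$.*

*Proof.* Let the means in $\rho$ and $\rho'$ be $m$ and $m+\Delta$. Then $|\Delta_v|\le1$ for all $v$, and $\Delta_v=0$ unless $v$ is an input sample.

Let $K$ be the set of samples that are cyclic or published. Define $h$ on $K$ by
$$h(u)=\Delta_u\ \text{ if $u$ is cyclic},\qquad h(u)=0\ \text{ if $u$ is published}.$$
These rules agree where both apply: since there is no reachable disclosing cycle, a sample that is cyclic and published is not an input sample. By Lemma 6, if $u\prec v$ are both in $K$, then neither is cyclic, so $h(u)=h(v)=0$. It follows that
$$s_v=\max\big(\{-1\}\cup\{h(u):u\in K,\ u\preceq v\}\big)\qquad(v\in V)$$
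agrees with $h$ on $K$. By construction, $|s_v|\le1$ for all $v$, and $s_u\le s_v$ for every arc $u\to v$.

Adding $s$ thus preserves the inequality of every arc and leaves published samples unchanged. In other words, $E+s\subseteq E$. By (3) and (2),
$$\Pr[\epsilon,\rho']\ \ge\ \int_E\prod_{v\in V}f_{d_v\epsilon,\,m_v+\Delta_v}(z_v+s_v)\,dz\ \ge\ \exp\Big(-\epsilon\sum_{v\in V}d_v\,|s_v-\Delta_v|\Big)\Pr[\epsilon,\rho].$$

It remains to bound the sum. Cyclic samples contribute $0$. Consider a step $i$ that is not cyclic, with scaling factors $d,d'$. Sample $i$ contributes at most $2d$ if the step reads an input, and at most $d$ otherwise. Sample $i'$, if present, is published, so $s_{i'}=0$. It contributes at most $d'$ if the step reads an input, and $0$ otherwise. Hence each step $i$ contributes at most $\mathsf{cost}(t_i)$, and the sum is at most $\mathsf{wt}(\mathcal A)$. ∎

Lemma 7 gives the bound in Theorem 1, and hence condition 1 for any positive $D\ge\mathsf{wt}(\mathcal A)$. This completes the proof of Theorem 1. ∎
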